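# Beyond Irreducible Loss: An Entropy–Query Trade-off for Action Tokenizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion policy has to denoise actions, whereas an autoregressive policy has to supply next-token probabilities. We ask whether some action tokenizer makes the second problem as easy as the first. We work in a query model: action chunks lie on a sphere in $\mathbb R^d$ with $d$ large, the encoder reads only the action, and the policy learns about the observation only by calling an accurate denoiser. The cost of prediction is the product of vocabulary size, sequence length and calls per token.

For **every** tokenizer with relative root-mean-square reconstruction error at most $1/4$, we prove a trade-off between this cost and the entropy $h$ that the encoder injects. For each integer $\log(4d)\le\Delta\le c_0d^{1/3}$, with $c_0$ an absolute constant, there is one task on which $h\le c_0d/\Delta$ and cost at most $e^\Delta$ force an excess log-loss of at least $\Delta$. Bounded excess loss on all tasks therefore costs $\exp(\Omega(d^{1/3}))$ with a deterministic tokenizer. Polynomial cost requires $h=\Omega(d/\log d)$, and this entropy is a lower bound on the irreducible policy loss.

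Randomly drawn tokenizers match the trade-off up to a logarithmic factor and show that the exponent $1/3$ is optimal. An explicit noisy tokenizer needs only one denoiser call per token.

## 1 Introduction

Robot policies generate action chunks in two main ways. Diffusion and flow-matching policies repeatedly denoise a continuous action. Autoregressive (AR) policies predict a token sequence, which an action tokenizer decodes.

Chen et al. (2026) compare the two while holding the tokenizer fixed. A flow-matching policy keeps most of its success when its actions are tokenized and reconstructed. An AR policy trained on the same tokens often does much worse. The authors attribute the gap to token prediction. They design action-only tokenizers for predictability, which they analyze through the irreducible loss $\mathbb H(C\mid O)$ of the tokens $C$ given the observation $O$.

Irreducible loss describes a policy with unlimited resources. It does not say how hard the next-token probabilities are to compute. Running a diffusion policy and tokenizing its output does not settle this, since teacher forcing asks for the continuation of a prefix chosen by someone else. This leaves a basic question: **can any action tokenizer make next-token prediction as easy as denoising?**

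We answer it for actions on a high-dimensional sphere and policies with query access to a denoiser. Such tokenizers exist, but they must be noisy. We make three contributions:

- **A lower bound for all action-only tokenizers.** Under a constant reconstruction requirement, small excess loss at cost $e^\Delta$ needs encoder entropy $\Omega(d/\Delta)$, for $\log d\lesssim\Delta\lesssim d^{1/3}$. We assume nothing about the architecture, codebooks or token order.
- **Matching constructions.** Given denoiser error $e^{-\mathcal O(\Delta)}$, entropy $\mathcal O(d\log d/\Delta)$ suffices at cost $e^{\mathcal O(\Delta)}$. At $\Delta=\lceil d^{1/3}\rceil$, no entropy is needed.
- **A one-call tokenizer.** For fixed accuracy, a polynomial-time noisy encoder with $\mathcal O(d)$ tokens reduces prediction to one denoiser call followed by a softmax.

## 2 Related Work

**Action Tokenization.** ActionCodec (Dong et al., 2026) and ProAct (Chen et al., 2026) aim for stable, predictable token targets. OAT (Liu et al., 2026) orders tokens from coarse to fine. Cao and Xie (2026) analyze the statistical and rollout error of behavior cloning with quantized actions. Our subject is the cost of computing the token probabilities.

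**Hardness of Conditional Generation.** Lin et al. (2021) and Arnon et al. (2026) study computational limits of token-by-token generation. The closest result to ours is that of Gupta et al. (2024): if one-way functions exist, conditioning a diffusion model on a particular linear measurement is intractable. Their theorem concerns explicit networks, while ours concerns queries. Their measurement is fixed together with the hard distribution, so a different representation could avoid it. We fix the task first and allow every tokenizer. To our knowledge, no earlier bound does so. Random empirical measures with approximate score oracles also serve as hard instances in Chen and Wang (2026).

**Random Coding and Branching Walks.** Near-optimal reconstruction from every prefix is the goal of rateless compression (No and Weissman, 2016). The exponent $1/3$ is familiar from confined branching random walks (Fang and Zeitouni, 2010; Faraud et al., 2012), which guided our analysis. Our constructions use the likelihood encoder (Song et al., 2016; Havasi et al., 2019) and the spine method (Lyons, 1997). Encoding a diffusion path by indices into Gaussian codebooks is due to earlier work (Theis et al., 2022; Ohayon et al., 2025). Those encoders call the diffusion model. Ours read only the action, and we prove log-loss guarantees for them.

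## 3 Preliminaries

An action chunk with $H$ steps and $d_a$ coordinates is a vector of dimension $d=Hd_a$. Actions lie on $\mathbb S=\{a:\|a\|^2=d\}$, whose uniform probability measure is $\mu$. A *task* is a joint law of $(O,A)$. Logarithms are natural.

A *tokenizer* consists of a Markov kernel $W(c\mid a)$ from $\mathbb S$ to $[K]^L$ and a decoder $\mathcal D:[K]^L\to\mathbb R^d$. Codebooks and public seeds are part of $W$. Any remaining encoder randomness is hidden from the policy. For $A\sim\mu$ and $C\sim W(\cdot\mid A)$, define
$$\mathcal E_{\rm rec}=\mathbb E\|\mathcal D(C)-A\|^2,\qquad h=\mathbb H(C\mid A).$$
We call $h$ the *encoder entropy*. Deterministic tokenizers, such as binning, VQ, RVQ and FSQ, have $h=0$.

Let $Y_t=tA+B_t$, where $B$ is an independent standard Brownian motion. A *denoiser* is a function $f_O(y,t)$, and its error is
$$\mathcal E_{\rm den}=\sup_{t\ge0}\ \mathbb E\big\|f_O(Y_t,t)-\mathbb E[A\mid O,Y_t]\big\|^2 .$$
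An accurate denoiser gives an efficient diffusion policy (Lemma B.2).

A *$Q$-call policy*, with $Q\ge1$, receives a prefix, evaluates $f_O$ at no more than $Q$ adaptively chosen points, and returns a distribution $q(\cdot\mid c_{<j},O)$. It knows the tokenizer, may be randomized, and has unlimited computation. It has no other access to $O$. Its teacher-forced loss is
$$\mathcal L_{\rm AR}=\mathbb H(C\mid O)+\mathcal E_{\rm AR},\qquad \mathcal E_{\rm AR}=\mathbb E\log\frac{P(C\mid O)}{q(C\mid O)},$$
where $P$ is the true conditional law. We call $\mathcal E_{\rm AR}$ the *excess loss* and $KLQ$ the *cost*.

## 4 What Makes Tokens Hard to Predict?

### 4.1 Cheap Prediction Requires Encoder Noise

> **Result 1 (informal; Theorem A.1).** Let $d$ be large and $\log d\lesssim\Delta\lesssim d^{1/3}$. There is a task with uniform action marginal and a denoiser of error $e^{-\Delta}$ on which the following holds. If a tokenizer has $\mathcal E_{\rm rec}\le d/16$ and $h\le c_0d/\Delta$, every policy of cost at most $e^\Delta$ has excess loss at least $\Delta$. It assigns probability at most $e^{-2\Delta}$ to a set containing 80% of the demonstrated token sequences.

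The tokenizer may be designed with full knowledge of the task distribution, so no training objective avoids the bound.

The result also puts two meanings of predictability in conflict. On every task with action marginal $\mu$,
$$\mathbb H(C\mid O)\ge\mathbb H(C\mid A,O)=h .$$
Suppose an accurate tokenizer permits bounded excess loss at polynomial cost on all tasks. Then its irreducible loss is $\Omega(d/\log d)$ even when the observation determines the action exactly.

### 4.2 Why Prefixes Cannot All Be Round

We describe the mechanism informally. In the hard task, each observation admits $e^R$ randomly placed valid actions, for a random $R$. A prefix carrying slightly more than $R$ nats singles out one of them. The denoiser reveals this action only when queried on a ball of relative volume about $e^{-R}$ that contains it. Successful prediction thus requires the actions behind most prefixes to fit into a few balls, with only $\mathcal O(\Delta)$ nats of slack.

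The log-volume of the smallest ball about the current center that contains the action behaves like a random walk. A deterministic encoder must confine this walk to a strip of width $\Delta$. Confinement reveals about $d/\Delta^2$ extra nats, which fit within the slack only if $\Delta\gtrsim d^{1/3}$. Encoder noise lets the strip move. Following the walk takes about $\Delta$ nats of noise per $\Delta^2$ nats of information, or $d/\Delta$ in total.

## 5 Tokenizers That Meet the Trade-off

### 5.1 Tree Tokenizers

We place a Gaussian codeword at each node of a binary tree. The encoder selects a path in proportion to its likelihood, and surplus branching supplies the noise. A deterministic variant selects the first path that stays close to the action.

> **Result 2 (informal; Theorem B.1).** Fix the reconstruction accuracy and let $\log d\le\Delta\le d^{1/3}$. A randomly drawn tokenizer with $\mathcal O(d)$ binary tokens and $h=\mathcal O(d\log d/\Delta)$ has expected excess loss at most $1/d$ on every task. It needs $e^{\mathcal O(\Delta)}$ calls to a denoiser of error $e^{-\mathcal O(\Delta)}$. For $\Delta=\lceil d^{1/3}\rceil$, the encoder can be deterministic.

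This result counts calls only. We make no running-time claim for the tree encoders or their policies.

### 5.2 One Call per Token

With more noise, everything runs in polynomial time. Draw codewords $v_{j,k}\sim\mathcal N(0,\eta I)$ once, and encode each position independently by
$$\Pr(c_j=k\mid a)\propto\exp\langle v_{j,k},a\rangle. \tag{1}$$
The decoder rescales the sum of the selected codewords. The policy denoises the current partial sum and substitutes the result for $a$ in (1).

> **Result 3 (informal; Theorem B.4).** For fixed $\varepsilon$ and fixed reconstruction accuracy, this tokenizer has $L=\mathcal O(d)$ and a polynomial vocabulary. On every task, one call per token gives expected excess loss $\varepsilon+\mathcal O(\mathcal E_{\rm den})$.

## 6 Conclusions

In the denoiser-query model, encoder entropy and the logarithm of prediction cost trade off inversely until the latter reaches order $d^{1/3}$. Lowering the irreducible loss far enough therefore makes some tasks superpolynomially harder to predict.

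The lower bound is asymptotic, its constants are not optimized, and its task has exponentially many modes. It does not cover encoders that read the observation or policies with other access to it. It bounds likelihood and coverage rather than rollout success, since a policy can collapse onto a few valid modes. Closing the logarithmic gap and testing encoder (1) on robots are natural next steps.

# Appendices

## A The Lower Bound

**Theorem A.1 (Entropy–query trade-off).** There are absolute constants $c_0>0$ and $d_0$ with the following property. For $d\ge d_0$ and every integer $\Delta$ with $\log(4d)\le\Delta\le c_0d^{1/3}$, there are a task with action marginal $\mu$ and a denoiser with $\mathcal E_{\rm den}\le e^{-\Delta}$ such that
$$\mathcal E_{\rm rec}\le d/16,\quad h\le c_0d/\Delta,\quad KLQ\le e^\Delta\qquad\Longrightarrow\qquad\mathcal E_{\rm AR}\ge\Delta$$
for every tokenizer and every $Q$-call policy. Moreover, under these conditions and for each value of the policy's randomness, there are sets $\mathcal B_O\subset[K]^L$ with $\Pr(C\in\mathcal B_O)\ge4/5$ and $q(\mathcal B_O\mid O)\le e^{-2\Delta}$.

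Fix the policy's randomness. We choose a large absolute constant $\lambda$, then $c_0=1/(3200\lambda)$, and then $d_0$.

### Step 1: The task and its denoiser

Set $w=\lambda\Delta^2$, $J=\lfloor d/(16w\Delta)\rfloor\ge1$ and $N=J\Delta$. For each *checkpoint* $b\in[N]$, let
$$R_b=d/16+(b-1)w\le d/8,\qquad M_b=\lceil e^{R_b}\rceil .$$
The observation consists of a uniform $b$ and an unordered collection of $M=M_b$ independent points $a_i\sim\mu$. The action is a uniformly chosen one of these points. We also reveal $b$ to the policy.

For a query $(y,t)$, put
$$\phi(a)=\frac{e^{\langle y,a\rangle}}{\int e^{\langle y,a'\rangle}\mu(da')},\qquad \mathrm{Cap}(y)=\{a\in\mathbb S:\phi(a)>Me^{-4\Delta}\}.$$
This set is a spherical cap. By Markov's inequality, its measure is at most $e^{4\Delta-R_b}$.

The exact denoiser is $f^*=V/Z$, where $(Z,V)=M^{-1}\sum_i\phi(a_i)(1,a_i)$. Ours is $f_O=\widehat V/\widehat Z$, where
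$$(\widehat Z,\widehat V)=\frac1M\sum_{a_i\in\mathrm{Cap}(y)}\phi(a_i)(1,a_i)+\int_{\mathbb S\setminus\mathrm{Cap}(y)}\phi(a)(1,a)\,\mu(da). \tag{2}$$
Both have norm at most $\sqrt d$.

Condition on $b$, and let $\mathbb E_0$ treat the points and $Y_t$ as independent. The true law has density $Z$ with respect to this one. Given $Y_t$, the differences $Z-\widehat Z$ and $V-\widehat V$ are centered averages of $M$ independent terms. Since $\int_{\mathbb S\setminus \mathrm{Cap}}\phi^2d\mu\le Me^{-4\Delta}$, their second moments are at most $e^{-4\Delta}$ and $de^{-4\Delta}$. Therefore
$$\mathbb E\|f^*-f_O\|=\mathbb E_0\|(V-\widehat V)-(Z-\widehat Z)f_O\|\le2\sqrt d\,e^{-2\Delta}.$$
Multiplying by the diameter $2\sqrt d$ gives $\mathcal E_{\rm den}\le4de^{-2\Delta}\le e^{-\Delta}$.

### Step 2: Caps, balls and Gaussians

A cap $\{\langle u,a\rangle>\alpha\sqrt d\}$ with $\|u\|=1$ and $\alpha>0$ lies in the ball with center $\alpha\sqrt d\,u$ and squared radius $d(1-\alpha^2)$. Its measure is at least
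$$\tfrac12\int_\alpha^1s(1-s^2)^{(d-3)/2}ds\ge\frac{(1-\alpha^2)^{d/2}}{2d}.$$
Every cap at checkpoint $b$ therefore lies in a ball of radius $\rho_b$, defined by
$$(\rho_b^2/d)^{d/2}=e^{5\Delta-R_b}.$$
Note that $e^{-1/4}d\le\rho_b^2\le d$ and $\rho_b^2-\rho_{b+1}^2\ge1.5w$.

**Lemma A.2 (Gaussian domination).** Let $d$ be large, $d/2\le\rho^2\le d$ and $m\in\mathbb R^d$. Let $E\subset\mathbb S$ be a Borel set within distance $\rho$ of $m$, and let $E^+=\{ra:a\in E,\ 1-1/d\le r\le1\}$. For $\xi\sim\mathcal N(0,I)$,
$$\mu(E)\le d\,(\rho^2/d)^{d/2}\,\Pr\big[m+\rho\xi/\sqrt d\in E^+\big].$$

*Proof.* Let $v_d$ be the volume of the ball of radius $\sqrt d$. Polar coordinates give $\mu(E)\le2\,\mathrm{vol}(E^+)/v_d$, and Stirling's formula gives $v_d\ge(2\pi e)^{d/2}/(e\sqrt d)$. Each point of $E^+$ is within $1/\sqrt d$ of $E$. The Gaussian density on $E^+$ is therefore at least $e^{-2}(2\pi e)^{-d/2}(\rho^2/d)^{-d/2}$. These bounds give the claim with the factor $2e^3\sqrt d\le d$. ∎

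For $\rho=\rho_b$, the factor in front of the probability is at most $e^{6\Delta-R_b}$.

### Step 3: A missed checkpoint is costly

We couple all checkpoints. Draw $A=a_1\sim\mu$, $C\sim W(\cdot\mid A)$, and an independent sequence $a_2,a_3,\dots$. Checkpoint $b$ uses the first $M_b$ points. Condition on $a_2,a_3,\dots$ from now on.

For each $b$, run the policy with the term for $a_1$ deleted from the sum in (2). This *reference run* has token probabilities $q_b^-$ that do not depend on $A$. Let $\Lambda_b(c_{\le j})$ contain the centers of the balls from Step 2 for all its queries while predicting tokens $1,\dots,j$. These lists grow along a sequence and have size at most $LQ\le e^\Delta$. Write $\Lambda=\bigcup_b\Lambda_b$.

Let $\pi$ be the marginal law of $C$, and define
$$S_j=-\log\pi(C_{\le j}),\qquad G_j=-\log W(C_{\le j}\mid A),\qquad i_j=S_j-G_j .$$
Both $S_j$ and $G_j$ are nondecreasing, and $\mathbb EG_L=h$. For every prefix $v$ of length $j$ and every Borel $E\subset\mathbb S$,
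$$\Pr(C_{\le j}=v,\ A\in E,\ i_j\le x)\le e^x\pi(v)\mu(E). \tag{3}$$

Let $\tau_b$ be the first $j$ with $i_j\ge R_b+4\Delta$. When it exists, call $b$ *caught* if $A$ is within $\rho_b$ of a point of $\Lambda_b(C_{\le\tau_b})$, and *missed* otherwise.

If $b$ is missed, no query of the reference run up to token $\tau_b$ has $A$ in its cap. By induction over the queries, the true run agrees with it up to that token. The process $q_b^-(C_{\le j})/\pi(C_{\le j})$ is a nonnegative supermartingale, so it stays below $e^\Delta$ except with probability $e^{-\Delta}$. On the other hand,
$$P(C_{\le\tau_b}\mid O)\ge W(C_{\le\tau_b}\mid A)/M_b\ge\tfrac12e^{4\Delta}\pi(C_{\le\tau_b}).$$

Let $\mathcal B_O$ consist of the sequences of positive probability that have a prefix $v$ with $P(v\mid O)\ge e^{2\Delta}q(v\mid O)$. The preceding bounds give the first inequality below. Summing over minimal such prefixes gives the second:
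$$\Pr(C\in\mathcal B_O)\ge\Pr(b\text{ is missed})-e^{-\Delta},\qquad q(\mathcal B_O\mid O)\le e^{-2\Delta}. \tag{4}$$
It remains to show that most checkpoints are missed.

### Step 4: Typical actions are regular

Set $\kappa=10\sqrt\Delta$. Call $(A,C)$ *regular* if the following hold.

- **(R1)** $S_j-S_{j-1}\le2\Delta$ for all $j$.
- **(R2)** Whenever $i_j\le R_b+7\Delta$, $m\in\Lambda_b(C_{\le j})$ and $\|A-m\|\le\rho_b$, we have
$$\|A-m\|^2\ge\rho_b^2-\kappa^2,\qquad|\langle x,A-m\rangle|\le\kappa\|x\|$$
for every difference $x$ of two points of $\Lambda(C_{\le j})$.

Condition (R1) fails with probability at most $LKe^{-2\Delta}\le e^{-\Delta}$.

For (R2), fix a prefix and a triple $(b,m,x)$. Lemma A.2 bounds the measure of the violating actions by
$$e^{6\Delta-R_b}\big(e^{-\kappa^2/2}+2e^{-(\kappa-1)^2/2}\big).$$
The first term comes from the ball of squared radius $\rho_b^2-\kappa^2$, and the second from a Gaussian tail. Since $L,N\le e^\Delta$, there are at most $e^{7\Delta}$ choices of $(j,b,m,x)$ along a sequence. By (3), condition (R2) fails with probability at most $3e^{20\Delta}e^{-40\Delta}\le e^{-\Delta}$.

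Next, let $F=\{i_L\ge0.13d\}$. Markov's inequality gives $\Pr(\|\mathcal D(C)-A\|^2>3d/4)\le1/12$. By (3) and Lemma A.2, the probability that $F$ fails while this error is at most $3d/4$ is at most $e^{0.13d}d(3/4)^{d/2}=o(1)$. Thus $\Pr(F)\ge11/12-o(1)$. On $F$, every $\tau_b$ exists.

### Step 5: Little noise leaves few possible schedules

Divide the checkpoints into $J$ *windows* of $\Delta$ consecutive checkpoints. On $F$, call a window *quiet* if $G$ increases by at most $\Delta^2$ between its first and last $\tau_b$. Let $n=\lceil\Delta/10\rceil$.

**Lemma A.3 (Few catches in a quiet window).** Fix a window. With probability at most $e^{-\Delta}$, all of the following hold: $F$ occurs, $(A,C)$ is regular, the window is quiet, and at least $n$ of its checkpoints are caught.

*Proof.* On this event, let $b_1<\dots<b_n$ be the first $n$ caught checkpoints in the window, and put $g_s=\lfloor G_{\tau_{b_s}}/\Delta\rfloor$. Call $(b_s,g_s)_{s\le n}$ the *profile*.

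By (R1), $0\le g_1\le2L$. Quietness gives $g_1\le\dots\le g_n\le g_1+\Delta$. The number of profiles is therefore at most $2^\Delta(2L+1)4^\Delta\le e^{4\Delta}$.

The times $\tau_b$ depend on the action. We replace them by
$$t_s=\max\{j\le L:S_j\le R_{b_s}+(g_s+7)\Delta\}.$$
By (R1), $i_{\tau_{b_s}}<R_{b_s}+6\Delta$, so $t_s\ge\tau_{b_s}$. Since $G$ is nondecreasing,
$$i_{t_s}\le R_{b_s}+7\Delta .$$
Hence some center in $\Lambda_{b_s}(C_{\le t_s})$ is within $\rho_{b_s}$ of $A$, and (R2) applies to it at time $t_s$. The times $t_1\le\dots\le t_n$ are determined by the profile and the prefix $C_{\le t_n}$.

Fix a profile, a prefix $v$, and a center $m_n\in\Lambda_{b_n}(v)$. Let $E$ be the set of actions $a$ within $\rho_{b_n}$ of $m_n$ for which some sequence $c$ realizes the event with this profile and with $c_{\le t_n}=v$. Step 6 shows that
$$\mu(E)\le e^{6\Delta-R_{b_n}}\,e^{-20\Delta}. \tag{5}$$
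Apply (3) with $x=R_{b_n}+7\Delta$. Then sum over at most $e^{4\Delta}$ profiles, at most $e^\Delta$ centers, and all prefixes, whose $\pi$-masses total at most $L\le e^\Delta$. The result is at most $e^{19\Delta-20\Delta}$. ∎

### Step 6: Proof of the confinement estimate (5)

Assume $E$ is nonempty. For each $a\in E$, choose centers $m_s(a)\in\Lambda_{b_s}(v_{\le t_s})$ within $\rho_{b_s}$ of $a$, with $m_n(a)=m_n$. Fix one point $\bar a\in E$ and write $m_s=m_s(\bar a)$.

**One path of centers serves all of $E$.** For $a\in E$, let $x=m_s(a)-m_s$. Then
$$x=(a-m_n)-(a-m_s(a))-(\bar a-m_n)+(\bar a-m_s).$$
By (R2), each of the four terms has inner product at most $\kappa\|x\|$ with $x$ in absolute value. Thus $\|x\|\le4\kappa$. Expanding $a-m_s=(a-m_s(a))+x$ and using (R2) again gives
$$\big|\,\|a-m_s\|^2-\rho_{b_s}^2\big|\le24\kappa^2\qquad\text{for all }a\in E\text{ and }s\le n. \tag{6}$$

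**Its increments are long.** Let $\delta_s=m_{s+1}-m_s$ for $s\le p:=n-1$. By (R2),
$$1.5w-\kappa^2\le\|\bar a-m_s\|^2-\|\bar a-m_{s+1}\|^2=\|\delta_s\|^2+2\langle\delta_s,\bar a-m_{s+1}\rangle\le\|\delta_s\|^2+2\kappa\|\delta_s\| .$$
For large $\lambda$, it follows that $\|\delta_s\|\ge\sqrt{1.5w}-\kappa\ge\sqrt w$.

**Its increments are nearly orthogonal.** For $s<s'$, write $\delta_{s'}=(\bar a-m_{s'})-(\bar a-m_{s'+1})$. Both endpoints of $\delta_s$ belong to $\Lambda(v_{\le t_{s'}})$, so (R2) gives $|\langle\delta_s,\delta_{s'}\rangle|\le2\kappa\|\delta_s\|$.

Let $\Gamma$ be the Gram matrix of the unit vectors $e_s=\delta_s/\|\delta_s\|$. Its off-diagonal entries are at most $20/\sqrt{\lambda\Delta}$ in absolute value. Since $p\le\Delta$, we get $\|\Gamma-I\|_F^2\le400p/\lambda$. For $\lambda\ge3200$, the number $r$ of eigenvalues that are at least $1/2$ satisfies $r\ge p/2$.

**The action is confined along every increment.** Subtract consecutive instances of (6). As $a$ ranges over $E$, each $\langle e_s,a\rangle$ stays in an interval of length $48\kappa^2/\sqrt w=4800/\sqrt\lambda$. For large $d$, the event $m_n+\rho_{b_n}\xi/\sqrt d\in E^+$ therefore puts
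$$(\langle e_s,\xi\rangle)_{s\le p}\sim\mathcal N(0,\Gamma)$$
in a fixed cube of side $\ell=6000/\sqrt\lambda$.

Project onto the $r$ eigenvectors above. The projected density is at most $\pi^{-r/2}$, where $\pi$ now denotes the usual constant. The cube projects into a ball of radius $\ell\sqrt{r/2}$, whose volume is at most $(\pi e\ell^2)^{r/2}$. The probability is thus at most $(2\ell)^{p/2}$ once $2\ell\le1$.

Since $p\ge\Delta/20$, a large absolute $\lambda$ makes this at most $e^{-20\Delta}$. Lemma A.2 now gives (5).

### Step 7: Conclusion

The increments of $G$ over different windows sum to at most $G_L$. For a uniformly chosen window,
$$\Pr(F\text{ and the window is not quiet})\le\frac h{J\Delta^2}\le\frac{32\lambda\Delta h}d\le0.01 .$$
Combine this with Step 4 and Lemma A.3. With probability at least $11/12-0.01-o(1)\ge0.9$, the event $F$ occurs and fewer than $\Delta/10$ checkpoints of the window are caught. A uniform checkpoint is therefore missed with probability at least $0.81$.

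By (4), $\Pr(C\in\mathcal B_O)\ge4/5$. Applying data processing to the indicator of this event gives
$$\mathcal E_{\rm AR}\ge\tfrac45\cdot2\Delta-\log2\ge\Delta .$$
This proves Theorem A.1. ∎

## B The Upper Bounds

Each tokenizer below is drawn once, independently of the task and denoiser, and is then known to the policy. Expectations include this draw. Implied constants may depend on the fixed accuracy $\delta$.

**Theorem B.1 (Matching tokenizers).** For $\delta\in(0,1]$, there is a constant $C_\delta$ such that, for all large $d$, the following exist with $K=2$ and $L\le C_\delta d$:

- **(a)** for each $\Delta\in[\log d,d^{1/3}]$, a distribution over tokenizers with $\mathbb Eh\le C_\delta\,d\log d/\Delta$;
- **(b)** for $\Delta=\lceil d^{1/3}\rceil$, a distribution over deterministic tokenizers.

In both cases, every $a\in\mathbb S$ has expected squared reconstruction error at most $\delta^2d$. There is also a policy with $Q\le e^{C_\delta\Delta}$ whose expected excess loss is at most $1/d$, for every task and every denoiser with $\mathcal E_{\rm den}\le e^{-C_\delta\Delta}$.

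### B.1 Discretizing the Denoising Process

The next estimate is standard (compare Benton et al., 2024; Reeves and Pfister, 2025).

**Lemma B.2.** For $t_k=t_0+k\eta$,
$$\sum_{k<n}\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(Y_{t_{k+1}}-Y_{t_k}\mid O,Y_{t_k})\,\Big\|\,\mathcal N\big(\eta f_O(Y_{t_k},t_k),\eta I\big)\Big)\le\tfrac12(\eta d+n\eta\,\mathcal E_{\rm den}).$$

*Proof.* Let $\psi(t)=\mathbb E\|A-\mathbb E[A\mid O,Y_t]\|^2$, which is nonincreasing and at most $d$. The $k$th term equals
$$\tfrac\eta2\,\mathbb E\|A-f_O(Y_{t_k},t_k)\|^2-I(A;Y_{t_{k+1}}\mid O,Y_{t_k}).$$
The I-MMSE identity (Guo et al., 2005) says that this mutual information equals $\frac12\int_{t_k}^{t_{k+1}}\psi(t)\,dt$. The term is thus at most $\frac\eta2(\psi(t_k)-\psi(t_{k+1})+\mathcal E_{\rm den})$, and the sum telescopes. ∎

### B.2 Gaussian Trees and Their Policies

**The tree.** The *reference process* is the Markov process $Y_t=tA^\circ+B_t$ with $A^\circ\sim\mathcal N(0,I)$. For $a\in\mathbb S$, let $\mathbb P_a$ be the law of $Y_t=ta+B_t$. Its likelihood ratio to the reference process up to time $t$ is
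$$\ell_t(a)=(1+t)^{d/2}e^{-(X_t(a)-d)/2},\qquad X_t(a)=(1+t)\Big\|a-\frac{Y_t}{1+t}\Big\|^2 .$$
Under $\mathbb P_a$, we have $X_t=\|a-B_t\|^2/(1+t)$. In the time variable $s=\log(1+t)$, Itô's formula gives
$$dX=(d-X)\,ds+2\sqrt X\,d\widetilde B,\qquad d\log\ell=\tfrac12X\,ds-\sqrt X\,d\widetilde B,\qquad X_0=d, \tag{7}$$
for a scalar Brownian motion $\widetilde B$.

Choose an integer $r$ and a number $\beta\ge0$. Set $t_j=0$ for $j\le r$, and define later times by
$$(1+\beta)^2\,\tfrac d2\log(1+t_j)=(j-r)\log2 .$$
Let $L$ be the first depth with $1+t_L\ge2/\delta^2$.

In a complete binary tree of depth $L$, the root has $Y=0$. Each child independently continues its parent's reference process to its own time. A node $u$ of depth $j$ thus has values $Y_u$, $X_u(a)$ and $\ell_u(a)$. Define its *weight* $p_u(a)=2^{-j}\ell_u(a)$. The expected total weight at each depth is one.

Token sequences are leaves. A leaf $u$ decodes to the projection of $Y_u/(1+t_L)$ onto the ball of radius $\sqrt d$.

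**Two estimates.** Comparing the Gaussian laws of $Y_{t_j}$ under $\mathbb P_a$ and $\mathbb P_{a'}$ gives
$$\mathbb E\sum_{|u|=j}|p_u(a)-p_u(a')|\le\sqrt{t_L}\,\|a-a'\|. \tag{8}$$

Next, select leaves by a condition on their own path which implies $p_u(a)\le\gamma$ at all depths from $r$ onward. Let $Z_x$ be the total weight of selected leaves below a node $x$ of depth $r$. The $Z_x$ are independent, and
$$\mathbb EZ_x=2^{-r}\,\mathbb P_a(\text{selected}),\qquad\mathbb EZ_x^2\le(L+1)\gamma2^{-r}. \tag{9}$$
For the second bound, group pairs of leaves by their last common ancestor $u$. Each group contributes at most $\mathbb E[p_u^2\mathbf 1\{p_u\le\gamma\}]\le\gamma\,\mathbb Ep_u$.

**Lemma B.3 (Prediction by importance sampling).** Let $\zeta=d^{-6}$ and $L=\mathcal O(d)$, and let $U\ge1$ be an integer. Suppose that, for all $a,a'\in\mathbb S$ and all $j$, a tokenizer on the tree satisfies

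1. $\mathbb E\sum_{|u|=j}W(u\mid a)\,\mathbf 1\{W(u\mid a)>Up_u(a)\}\le\zeta$;
2. $\mathbb E\|W(\cdot\mid a)-W(\cdot\mid a')\|_1\le U\|a-a'\|+\zeta$.

Then, for large $d$, a policy with $Q=d^2(U/\zeta)^6$ has expected excess loss at most $1/d$ whenever $\mathcal E_{\rm den}\le(\zeta/U)^4/d$.

*Proof.* Let $P_O$ be the law of $A$ given $O$. For a node $u$ of depth $j$, put $\nu_u=\int p_u\,dP_O$. The law of $A$ given $O$ and $Y_{t_j}=Y_u$ is $p_uP_O/\nu_u$. For each child $u'$ of $u$, define
$$\omega_{u'}(a)=\min\{W(u'\mid a)/p_u(a),\,U\}.$$

*The policy.* Set $T=d(U/\zeta)^2$ and $\eta=(\zeta/U)^2/d$. Starting at $(Y_u,t_j)$, run the Gaussian steps of Lemma B.2 for time $T$. Divide the total displacement by $T$ and project it onto $\mathbb S$. Repeat this $(U/\zeta)^2$ times, and let $\bar\omega_{u'}$ be the average of $\omega_{u'}$ over the outputs. The policy normalizes the two averages, using $1/2$ if both vanish, and clips the result to $[\sqrt\zeta,1-\sqrt\zeta]$.

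*Its error.* We claim that
$$\mathbb E\sum_{|u'|=j+1}|\nu_u\bar\omega_{u'}-P(u'\mid O)|=\mathcal O(\zeta). \tag{10}$$
With exact posterior samples and no truncation, the estimate $\nu_u\bar\omega_{u'}$ would be unbiased. There are four sources of error.

- *Truncation* contributes at most $\zeta$, by condition 1.
- *Averaging* contributes at most $2\zeta$, since $\omega\le U$ and $\mathbb E\sum_u\nu_u=1$.
- *Discretization* contributes at most $2\zeta$. Summing over nodes with weights $\nu_u$ and averaging over the tree gives $(O,Y_u)$ the true law of $(O,Y_{t_j})$. Lemma B.2 and Pinsker's inequality then bound the average total variation error by $\zeta/U$.
- *Residual noise* remains even in the exact process, which returns the projection $a'$ of $a+\xi/\sqrt T$ instead of the posterior sample $a$. Here $\mathbb E\|a-a'\|\le2\zeta/U$, and
$$p_u(a)|\omega_{u'}(a)-\omega_{u'}(a')|\le|W(u'\mid a)-W(u'\mid a')|+2U|p_u(a)-p_u(a')| .$$
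After weighting by $\nu_u$, we integrate this over $a\sim P_O$ and $\xi$, independently of the tree. Condition 2 and (8) bound the contribution by $\mathcal O(\zeta)$.

This proves (10).

Let $\sigma$ be the true probability of the first child and $\hat\sigma$ its estimate before clipping. Then $P(u\mid O)|\sigma-\hat\sigma|$ is at most the sum of the two errors in (10) below $u$. Bounding KL by $\chi^2$, the excess loss at $u$ is at most $4|\sigma-\hat\sigma|/\sqrt\zeta+4\sqrt\zeta$. The total is $\mathcal O(L\sqrt\zeta)=\mathcal O(d^{-2})$. ∎

### B.3 Proof of Theorem B.1

**Part (a).** Take $\beta=20\log d/\Delta$ and $r=\lceil40\Delta/\log2\rceil$, so that $L=\mathcal O(d)$. The encoder selects a leaf $u$ with probability $p_u(a)/Z(a)$, where $Z(a)$ is the total leaf weight.

*Good paths.* Under $\mathbb P_a$, the martingale
$$(1+t)(X_t-d)=\|B_t\|^2-dt-2\langle a,B_t\rangle$$
has every fixed $L^p$ norm $\mathcal O(\sqrt d)$ on $[0,t_L]$. Since $\beta d\ge d^{2/3}$, Doob's inequality gives $\sup X\le(1+\beta)d$ except with probability $\mathcal O(d^{-19})$.

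Apply the exponential supermartingale with parameter $\beta$ to the martingale part of $\log\ell$ in (7), starting from any fixed depth. Except with probability $e^{-\beta\Delta}=d^{-20}$, every subsequent increment of $\log\ell$ is at most $\frac{1+\beta}2\int X\,ds+\Delta$.

A union bound over starting depths and the choice of the times $t_j$ now show that, with probability $1-\mathcal O(d^{-19})$, the path is *good*:
$$X_{t_L}\le(1+\beta)d,\qquad p_{u'}(a)\le e^\Delta p_u(a)\ \text{ whenever }u'\text{ follows }u\text{ on the path}.$$
Apply (9) to good paths with $\gamma=2^{-r}e^\Delta$. Their total weight has mean $1-\mathcal O(d^{-19})$ and variance $\mathcal O(d^{-38})$. As $\mathbb EZ(a)=1$, we obtain $\mathbb E|Z(a)-1|=\mathcal O(d^{-19})$.

*Planting.* Choose a uniform leaf, generate its path from $\mathbb P_a$, and generate all other edges from the reference process. This planted law of the tree and leaf has density $p_u(a)$ where the true law has density $p_u(a)/Z(a)$. Their total variation distance is $\mathcal O(d^{-19})$, so we may work under the planted law.

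The reconstruction error is then at most $d/(1+t_L)+\mathcal O(d^{-18})\le\delta^2d$.

On a good path with $Z(a)\le2$,
$$-\log W(C\mid a)=L\log2-\log\ell_C(a)+\log Z(a)=\mathcal O(r+\beta d)=\mathcal O(\beta d).$$
At most $e^x$ sequences have probability at least $e^{-x}$. The exceptional event adds at most $\log2+\mathcal O(Ld^{-19})$ to the entropy. Hence $\mathbb Eh=\mathcal O(\beta d)$.

*The conditions of Lemma B.3.* Given a good planted path, the expected total leaf weight below one of its nodes $u$ is at most the sum of the path weights from $u$ onward. This sum is at most $(L+1)e^\Delta p_u(a)$. Markov's inequality and $Z(a)\ge1/2$ give condition 1 with $U=\lceil2d^8e^\Delta\rceil$.

Condition 2 follows from (8), the bound $\Pr(Z(a)<1/2)=\mathcal O(d^{-19})$, and
$$\|W(\cdot\mid a)-W(\cdot\mid a')\|_1\le\frac2{Z(a)}\sum_{|u|=L}|p_u(a)-p_u(a')| .$$
Since $U/\zeta=e^{\mathcal O(\Delta)}$, Lemma B.3 completes part (a).

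**Part (b).** Take $\beta=0$, so that $p_u(a)=2^{-r}e^{-(X_u(a)-d)/2}$ at all depths from $r$ onward. Draw one threshold $\theta$ uniformly from $[d+\Delta,d+2\Delta]$. Call $u$ *near* $a$ if $X_u(a)\le\theta$. This implies $p_u(a)\ge2^{-r}e^{-\Delta}$.

The encoder returns the lexicographically first leaf whose entire path is near $a$. If there is none, it *fails* and returns the first leaf.

*Failure is rare.* Let $z=(x-d)/\Delta$ and $\varphi(x)=(1-z^2)^2$. For $|z|\le1$, the generator in (7) satisfies
$$2x\varphi''+(d-x)\varphi'=\frac{2x}{\Delta^2}(12z^2-4)+4z^2(1-z^2)\ge-\frac{36d}{\Delta^2}\varphi .$$
Here we used $12z^2-4\ge-9(1-z^2)^2$ and $x\le2d$. Thus $e^{36ds/\Delta^2}\varphi(X)$, stopped when $|X-d|=\Delta$, is a submartingale. It follows that
$$\mathbb P_a(|X-d|\le\Delta\text{ throughout})\ge\exp\!\big(-36d\log(1+t_L)/\Delta^2\big)=e^{-\mathcal O(\Delta)} .$$

Apply (9) to paths with $|X_u-d|\le\Delta$ at every node, using $\gamma=2^{-r}e^{\Delta/2}$. By the second-moment inequality, each of the $2^r$ independent subtrees contains such a path with probability at least $e^{-\mathcal O(\Delta)}/(L-r+1)$. (Only the $L-r+1$ depths from $r$ onward enter (9), and $L-r=\mathcal O(d)$.) A suitable $r=\mathcal O(\Delta)$ makes the failure probability at most $e^{-d}$.

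The reconstruction error is then at most $(d+2\Delta)\delta^2/2+4de^{-d}\le\delta^2d$. Condition 1 holds for every $U\ge2^re^\Delta$.

*Stability.* The encodings of $a$ and $a'$ agree unless some node is near exactly one of them. Note that $X_u(a')-X_u(a)=2\langle a-a',Y_u\rangle$. Use the lower bound on the weight of a near node to change measure to $\mathbb P_a$, and then average over $\theta$. The expected number of nodes near $a$ but not $a'$ is at most
$$2^re^\Delta\sum_{j\le L}\frac{2\|a-a'\|\,\mathbb E_a\|Y_{t_j}\|}\Delta=e^{\mathcal O(\Delta)}\|a-a'\| .$$
The same bound holds with $a$ and $a'$ exchanged. Condition 2 therefore holds with $U=e^{\mathcal O(\Delta)}$, and Lemma B.3 completes part (b). ∎

### B.4 The One-Call Tokenizer

**Theorem B.4.** Let $\varepsilon,\delta\in(0,1]$ and let $d$ be large. Set
$$\eta=\varepsilon/d,\qquad L=\lceil2d/(\varepsilon\delta^2)\rceil,\qquad K=L^6,\qquad\zeta=L^{-5/2}.$$
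Encode by (1), and write $y_j=\sum_{i\le j}v_{i,c_i}$. Decode by projecting $y_L/(L\eta)$ onto the ball of radius $\sqrt d$. Use the one-call policy
$$q(k\mid c_{<j},O)=(1-\zeta)\,\mathrm{softmax}_k\big\langle v_{j,k},f_O(y_{j-1},(j-1)\eta)\big\rangle+\zeta/K .$$
For every task, the expected squared reconstruction error is at most $\delta^2d$, and the expected excess loss is at most $\varepsilon+2\mathcal E_{\rm den}/\delta^2$.

*Proof.* Let $\mathcal V_j$ denote the $j$th codebook. In the planted law, each $C_j$ is uniform, its codeword has law $\mathcal N(\eta A,\eta I)$, and the other codewords keep their original law.

Given $A$ and the codebooks, the planted tokens still follow (1). Given $A$, the planted law of each codebook has a likelihood ratio with second moment $1+(e^{\eta d}-1)/K\le1+2/K$. The true and planted laws are therefore within total variation
$$\tfrac12\sqrt{(1+2/K)^L-1}\le\sqrt{L/K}=\zeta .$$

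Under the planted law, the sums $y_j$ are exactly the process $Y_{j\eta}$. The true reconstruction error is thus at most $d/(L\eta)+4d\zeta\le\delta^2d$.

For the loss, condition under the planted law on $(O,\mathcal V_{<j},C_{<j})$. Compare $(\mathcal V_j,C_j)$ with the pair obtained by planting a codeword of law $\mathcal N(\eta f_O,\eta I)$. Their expected KL divergence is the corresponding term of Lemma B.2. In the comparison pair, the conditional law of $C_j$ given $\mathcal V_j$ is the stated softmax. By the chain rule, the planted loss of the softmax exceeds $\mathbb H(C_j\mid O,\mathcal V_{\le j},C_{<j})$ by at most that term.

It remains to transfer both quantities to the true law. Mixing any predictor with the uniform distribution at weight $\zeta$ adds at most $2\zeta$ to its loss and bounds that loss by $\log(K/\zeta)$. Changing between the two laws then alters its expected loss by at most $\zeta\log(K/\zeta)$. Apply this once to the softmax and once to the true Bayes predictor.

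Under the true law, later codebooks are independent of $(O,\mathcal V_{\le j},C_{\le j})$. The conditional entropies therefore sum to the expected irreducible loss. The expected excess loss is at most
$$\tfrac12(\eta d+L\eta\,\mathcal E_{\rm den})+2L\zeta\big(2+\log(K/\zeta)\big)\le\varepsilon+2\mathcal E_{\rm den}/\delta^2,$$
where we used $L\eta\le3/\delta^2$ and $L\ge2d/\varepsilon$. ∎
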